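# Which Two Responses? The Error Floor of Relative Reward Regression on Rank-Selected Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

REBEL (Gao et al., 2024) improves a policy by regressing the reward difference between two responses. Its theory draws the two independently, but its strongest chat results keep the best and the worst of $N$ samples. We ask which two ranks should be kept. For every rank-based rule we define an effective resistance $\Gamma^2$ and show that regression error $\epsilon$ leaves a worst-case suboptimality of $\Gamma\sqrt\epsilon$. This is asymptotically exact for one prompt and holds for many prompts up to a doubly logarithmic factor and a doubling of the coverage parameter. If the initial policy produces an optimal response with probability $1/C$, independent pairs have $\Gamma^2=(C-1)/2$. Best-versus-worst has $\Gamma^2\asymp C/N+2^N/N^2$, so it gains at most a logarithm before it degrades exponentially. Even exact least squares over log-linear policies can then unlearn the optimal response, under misspecification $e^{-\Omega(N)}$. In contrast, pairing the best sample with a harmonically distributed rank competes with every covered policy up to $O(\sqrt{\epsilon(C/N+\log C)})$. No rank-based rule does better by more than a constant factor.

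## 1 Introduction

Fine-tuning pipelines for language models often generate more responses than they train on. A common recipe samples $N$ responses to a prompt, scores them, and keeps the two extremes (Pace et al., 2024; Meng et al., 2024). Gao et al. (2024) use this recipe with $N=5$ for REBEL, their reduction from policy optimization to least squares on reward differences. They reason that the best sample covers good comparator policies, while the worst still covers the current policy and widens the reward gap.

Their regret theorem does not quantify this reasoning. The density ratio between a policy $\pi$ and its worst-of-$N$ distribution equals $\pi(y)^{-(N-1)}$ at the best response $y$, which has no bound in terms of $N$. The best-of-$N$ distribution also moves with the policy, so it may cease to cover a comparator. One could hope that poor coverage of mediocre responses is harmless, since the goal is to find good ones. So we ask: ***given $N$ scored responses, which two should be regressed?***

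The answer rests on one observation: ***progress depends on how well the training pairs determine the average error on the top $p$-fraction of responses, at every scale $p$ that the good responses must pass through.*** We make four contributions.

1. **We characterize the error floor of every rank-based rule.** It is governed by an effective resistance that depends only on the rule and the initial coverage $C$ (Theorem 1).
2. **We evaluate the rules in use.** With $N$ tuned, the resistance is of order $C$ for independent pairs, $C/\log C$ for best-versus-worst, and $\sqrt{C/\log C}$ for best-versus-random. Every fixed pair of ranks has resistance exponential in $N$ (Claims 2 and 3).
3. **We give an optimal rule.** A harmonic choice of the second rank reduces the resistance to order $\log C$. Its regret bound matches a lower bound for all rank-based rules (Theorem 2).
4. **We show that best-versus-worst fails under exact optimization.** On a fixed, nearly realizable log-linear instance, it loses the optimal response at least as fast as exact mirror descent would gain it (Theorem 3).

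We first set up the algorithm and the quantity that controls it.

## 2 REBEL with Rank-Selected Pairs

Prompts $x\sim\rho$ and responses $y$ range over finite sets of arbitrary size, and $r(x,y)\in[0,1]$. Write $J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}r(x,y)$ and $J^*=\max_\pi J(\pi)$. The initial policy $\pi_0$ has full support. Responses are ranked by reward, with ties broken by a fixed order. The notations $O$, $\Omega$ and $\asymp$ hide absolute constants.

A **pair rule** is a distribution over pairs of ranks $1\le i<j\le N$, where rank 1 is the best.

> **Algorithm 1: REBEL with a pair rule.** For $t=0,\dots,T-1$:
>
> 1. To form a training example, draw $x\sim\rho$ and $N$ responses from $\pi_t(\cdot|x)$. Independently draw $(i,j)$ from the rule, and keep the responses $y,y'$ of ranks $i,j$.
> 2. Fit $\pi_{t+1}$ by least squares on the loss
> $$\Big(\frac1\eta\ln\frac{\pi(y|x)}{\pi_t(y|x)}-\frac1\eta\ln\frac{\pi(y'|x)}{\pi_t(y'|x)}-\big(r(x,y)-r(x,y')\big)\Big)^2 .$$

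Put $f_t=\frac1\eta\ln(\pi_{t+1}/\pi_t)$ and $e_t=f_t-r$. The population loss at prompt $x$ is
$$\ell_t(x)=\mathbb E\big(e_t(x,y)-e_t(x,y')\big)^2 .$$

We compare four rules.

- **Independent:** $(i,j)$ is uniform. This amounts to two independent samples from $\pi_t$.
- **Best-versus-worst:** $(i,j)=(1,N)$.
- **Best-versus-random:** $i=1$, and $j$ is uniform on $\{2,\dots,N\}$.
- **Harmonic:** $i=1$, and with $H=\sum_{k=1}^{N-1}1/k$,
$$\Pr(j)=\frac1{2(N-1)}+\frac1{2H(j-1)},\qquad j=2,\dots,N .$$

### 2.1 Deriving the resistance of a rule

Fix $x$ and $t$. Divide $[0,1]$ into consecutive intervals of lengths $\pi_t(y|x)$, best response first, and let $y_t(u)$ be the response at position $u$. The training pair has the law of $(y_t(U),y_t(V))$, where $U,V$ are the $i$-th and $j$-th smallest of $N$ independent uniform variables. The law of $(U,V)$ depends only on the rule. Hence
$$\ell_t(x)=\mathcal E\big(e_t(x,y_t(\cdot))\big),\qquad\text{where}\quad \mathcal E(g):=\mathbb E\big(g(U)-g(V)\big)^2 .$$

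To first order in $\eta$, the top $p$-fraction of responses gains mass when the average of $f_t$ over it exceeds the overall average. An error $g$ shifts this comparison by $\int_0^1 gh_p$, where $h_p=\frac1p\mathbf 1_{[0,p]}-1$. We therefore define
$$R(p)=\sup_g\frac{\big(\int_0^1 gh_p\big)^2}{\mathcal E(g)},\qquad \Gamma_C^2=\sup_{1/C\le p\le1}R(p).\tag{1}$$
The first supremum is over step functions that are not almost everywhere constant. Throughout, $C\ge2$. Taking $g=\mathbf 1_{[0,p]}$ shows that $R(p)\ge1/4$ for $p\le1/2$, so $\Gamma_C\ge1/2$.

## 3 Understanding Pair Rules as Electrical Networks

Join positions $u$ and $v$ by a conductance equal to the density with which they are compared. Then $R(p)$ is the energy of a unit current that enters uniformly on $[0,p]$ and leaves uniformly on $[0,1]$. Our proofs use only definition (1).

**Resistance from marginals.** Let $w$ be the sum of the densities of $U$ and $V$, and put
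$$I(p)=\frac1{p^2}\int_0^p\frac{du}{w(u)} .$$

**Claim 1.** *Every pair rule satisfies*
$$R(p)\ge\max\Big\{(1-p)^2I(p),\ \int_p^1\frac{du}{w(u)}\Big\}\qquad(0<p<1).$$
*If the rule always keeps rank 1, then $R(p)\le4\,(I(p)+I(1))$.*

**The four rules.** Claim 1 reduces their comparison to one-dimensional integrals.

**Claim 2.** *For $2\le N\le C$, the resistances are as follows.*

| Rule | $\Gamma_C^2$ | With the best $N$ |
|---|---|---|
| Independent | $=(C-1)/2$ | $\asymp C$ |
| Best-versus-worst | $\asymp C/N+2^N/N^2$ | $\asymp C/\ln C$ |
| Best-versus-random | $\asymp C/N+N/\ln N$ | $\asymp\sqrt{C/\ln C}$ |
| Harmonic | $\asymp C/N+\ln C$ | $\asymp\ln C$ |

*The first two rows also hold for $N>C$.*

The term $C/N$ is the cost of finding a good response at all. The other terms measure what a rule overlooks. Best-versus-worst almost never sees the median. Best-versus-random gives no extra attention to positions beyond about $(\ln N)/N$, so errors there can stop the good responses from growing. The harmonic rule spreads its comparisons over all scales.

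**Limits on all rules.** The last row is the best possible, and randomizing the ranks is essential.

**Claim 3.** *For all $N,C\ge2$, every pair rule satisfies*
$$\Gamma_C^2\ge\max\Big\{\frac{C}{4N},\ \frac{\lfloor\log_2C\rfloor}{32}\Big\}.$$
*If the rule uses at most $m$ distinct ranks, then $\Gamma_C^2\ge\frac12\zeta^2e^{2N\zeta^2}$, where $\zeta=\frac1{6(m+1)}$.*

In particular, a resistance polynomial in $N$ requires $\Omega(\sqrt{N/\log N})$ distinct ranks, with a constant depending on the degree of the polynomial. Appendix A proves the three claims.

## 4 Theoretical Analysis

We now show that the resistance determines the outcome of the whole iteration. As in Gao et al. (2024), the regression need only be accurate on its own training distribution.

**Assumption 1.** *For some $\epsilon\in(0,1]$, some $A\ge1$ and all $t<T$, we have $\mathbb E_{x\sim\rho}\,\ell_t(x)\le\epsilon$ and $|f_t|\le A$.*

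The bound on $f_t$ is equivalent, up to a factor of two, to the bounded-advantage hypothesis in their mirror descent lemma.

**Example.** Suppose policies are log-linear and the reward is uniformly within $\delta$ of a linear function of the features. Then the least squares minimizer has population loss at most $4\delta^2$ under every pair rule. This is why we compare rules at a common $\epsilon$.

**Data coverage.** We assume coverage only by the initial policy. Define its upper reward quantile
$$q_C(x)=\max\{s:\ \pi_0(r(x,y)\ge s\mid x)\ge1/C\}.$$
Call an instance *$C$-covered* if $\pi_0$ gives the optimal responses mass at least $1/C$ at every prompt. In that case $\mathbb E_xq_C(x)=J^*$. For a fixed rule, $C$ and $A$, define
$$\mathsf{Floor}(\epsilon)=\inf_{0<\eta\le1,\ T\ge1}\ \sup\ \Big(J^*-\max_{t<T}J(\pi_t)\Big).$$
The supremum is over $C$-covered instances and policy sequences that satisfy Assumption 1. Let $\mathsf{Floor}_1\le\mathsf{Floor}$ be the same quantity for instances with one prompt. Write $\bar\pi$ for the uniform mixture of $\pi_0,\dots,\pi_{T-1}$, and put $\Lambda(C)=1+\ln\log_2(2C)$.

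**Theorem 1.** *Fix any pair rule and suppose Assumption 1 holds.*

*(a) With one prompt, some $t<T$ satisfies*
$$q_C-J(\pi_t)\le\Gamma_C\sqrt\epsilon+\frac{\ln C}{\eta T}+\frac{\eta A^2}2 .$$
*The coefficient is exact: $\lim_{\epsilon\to0}\mathsf{Floor}_1(\epsilon)/\sqrt\epsilon=\Gamma_C$, including when $\Gamma_C=\infty$.*

*(b) With any number of prompts, suppose $\Gamma_{2C}<\infty$, $\eta\le\sqrt\epsilon/(4A^2)$ and $\eta T=\ln C/(2\Gamma_{2C}\sqrt\epsilon)$. Then*
$$\mathbb E_xq_C(x)-J(\bar\pi)\le16\,\Gamma_{2C}\sqrt{\Lambda(C)\,\epsilon}.$$

Part (b) does not follow by averaging part (a). The error may concentrate on different prompts at different times and remove their good responses permanently. Our proof allows this, and bounds the total length of the reward levels that are lost. For the harmonic rule, the same argument avoids the factor $\Lambda(C)$ and handles every covered comparator.

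**Theorem 2.** *Use the harmonic rule with $2\le N\le C$, $\eta\le\sqrt\epsilon/(4A^2)$ and $\eta T=\sqrt{(\ln C)/\epsilon}$. Under Assumption 1, every policy $\pi^*$ with $\max_{x,y}\pi^*(y|x)/\pi_0(y|x)\le C$ satisfies*
$$J(\pi^*)-J(\bar\pi)\le O\Big(\sqrt{\epsilon\,(C/N+\ln C)}\Big).$$
*Conversely, for all $N,C\ge2$, every pair rule satisfies*
$$\liminf_{\epsilon\to0}\ \mathsf{Floor}(\epsilon)/\sqrt\epsilon=\Omega\big(\sqrt{C/N+\ln C}\big).$$

When $N>C$, applying the harmonic rule to $\lfloor C\rfloor$ of the samples attains the lower bound. The optimal order is therefore settled for all $N$ and $C$. Appendices B and C contain the proofs.

**Remark 1 (What extra samples buy).** To guarantee suboptimality $\Delta$, independent pairs need $\epsilon=O(\Delta^2/C)$. The harmonic rule with $N\asymp C/\ln C$ needs only $\epsilon\asymp\Delta^2/\ln C$, over $O(A^2\sqrt{\ln C}/\epsilon)$ iterations. Whenever the regression error decays polynomially in the number of pairs, the total number of training pairs thus depends only polylogarithmically on $C$. The cost of generation remains nearly linear in $C$.

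**Remark 2 (Selection that uses more than ranks).** The term $C/N$ is unavoidable for any method of choosing two of the $N$ samples. Take two responses with reward gap $\Delta$, give the better one mass $1/C$, and never move the policy. The loss is at most $\Delta^2N/C$ and the suboptimality is at least $\Delta/2$. Hence, for $N\le C/\ln C$, the harmonic rule is optimal even among selections that inspect rewards, features or history.

## 5 A Log-Linear Case Study

The lower bound in Theorem 1 chooses the errors adversarially. We now show that exponential amplification also occurs when the policy class is fixed and every regression is solved exactly.

**Theorem 3.** *For every sufficiently large $N$, put $\delta=e^{-N/20}$. There is a 2-covered instance and a class $\pi_\theta\propto\pi_0\exp(\theta^\top\phi)$ of dimension $O(N)$ with the following properties.*

*(a) Up to a constant for each prompt, the reward is uniformly within $\delta$ of a linear function of $\phi$.*

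*(b) Under every pair rule and every $\eta>0$, each population regression has a unique minimizer. The resulting iterates satisfy Assumption 1 with $\epsilon=\delta^2$ and $A=11$.*

*(c) One prompt $x_0$ has probability $1/2$. At $x_0$, a response $y^\star$ has reward 1 and all others have reward 0. Under best-versus-worst, for every $\eta>0$ and $t\ge0$,*
$$\pi_t(y^\star|x_0)\le\frac1{1+e^{\eta t}} .$$

Exact mirror descent gives $\pi_t(y^\star|x_0)=1/(1+e^{-\eta t})$. Best-versus-worst therefore does no better than running it backwards, although the regression loss never exceeds $e^{-N/10}$. On the same instance, the harmonic rule with the same $N$ has suboptimality $O(\delta\sqrt{\ln N})$, by Theorem 2 with $C=N$.

In the construction, the model has a very weak tendency to overvalue the bad responses. The data correct it for the responses they contain, but responses in the middle of the ranking go unseen and grow. By the time one group is large enough to be seen, a smaller group has taken its place in the middle. Appendix D gives the proof.

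**Remark 3 (Ties).** The constructions for Theorems 1(a) and 3 use many responses of equal reward. Over any finite horizon, a sufficiently small perturbation makes all rewards distinct while preserving their order. By continuity, it changes the losses, the iterates and the benchmark $q_C$ arbitrarily little.

## 6 Related Work

**Policy optimization by regression.** Gao et al. (2024) prove an $O(T^{-1/2}+\sqrt{C\epsilon})$ bound when one response comes from a distribution that covers the comparator, following the analysis of Agarwal et al. (2021). Huang et al. (2026) show that coverage by the base model suffices for several on-policy methods, including REBEL. They obtain polynomial sample and gradient complexity for softmax linear policies. Their coverage is averaged over prompts, which is weaker than our uniform condition. Our contribution is to determine how the choice of pair changes the error floor, and to replace the factor $C$ by the optimal $C/N+\log C$.

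**Best-of-$N$ pairs.** The closest work is Pukdee et al. (2026), who study one round of Bradley–Terry reward learning from best-versus-random and best-versus-worst data. They show that increasing $N$ widens margins but leaves intermediate responses under-compared, so that connectivity can be exponentially small. That observation is theirs. Their analysis ends at the learned reward. We identify which part of the connectivity matters to iterated policy optimization, prove matching regret bounds, and optimize over rules.

Xiao et al. (2025) find empirically that best-versus-worst DPO stagnates or deteriorates as $N$ grows. They propose comparing the best of $N$ with the worst of five. For that rule $w(u)=N(1-u)^{N-1}+5u^4$, and Claim 1 gives the polynomial bound $\Gamma_C^2=O(C/N+N^5)$. Their loss differs from ours, so the agreement is only qualitative. Xu et al. (2025) keep the highest- and lowest-reward rollouts in policy gradient training.

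**Techniques.** Graph resistance governs estimation from a fixed set of pairwise comparisons (Hendrickx et al., 2019). Tracking the mass above each reward level is standard in the analysis of evolutionary algorithms (Corus et al., 2018). Priorities inversely proportional to rank appear as a heuristic in prioritized replay (Schaul et al., 2016). Claim 1 uses the maximal correlation of order statistics, which we state in Appendix A.

## 7 Conclusion and Future Work

The choice of training pair changes REBEL's sensitivity to regression error by exponential factors in both directions. Best-versus-worst is most useful at $N\approx\log_2C$, and our bounds give no reason to avoid it at $N=5$. Larger sampling budgets call for randomized ranks, and the harmonic rule uses them optimally.

These are worst-case results, and we have not tested the rule on language models. We do not know whether the factor $\Lambda(C)$ in Theorem 1(b) is necessary for some rule. The optimal floor for selections that vary over time or use reward values also remains open when $N\gg C/\log C$.

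## Appendix A: Proofs of Claims 1–3

The $j$-th smallest of $N$ independent uniform variables, $U_{(j)}$, has density $\psi_j(u)=j\binom Nju^{j-1}(1-u)^{N-j}$. The binomial theorem gives
$$\sum_{j=1}^N\psi_j(u)=N,\qquad \sum_{j=1}^N\frac{\psi_j(u)}j=\frac{1-(1-u)^N}u.\tag{2}$$

We use one published fact (Terrell, 1983; Székely and Móri, 1985; in this form, Papadatos and Xifara, 2013). For $i<j$, any square-integrable functions of $U_{(i)}$ and $U_{(j)}$ with positive variance have correlation at most
$$\sqrt{\frac{i(N+1-j)}{j(N+1-i)}} .$$
For $i=1$, this is at most $1/\sqrt2<3/4$.

### A.1 Proof of Claim 1

If $g\ge0$, then $\mathcal E(g)\le\int g^2w$. Let $E$ be $[0,p]$ or $(p,1]$, so that $h_p$ has a constant value $h$ on $E$. Approximate $g=\mathbf 1_E\min(1/w,M)$ by nonnegative step functions. Since $g^2w\le g$, we get $R(p)\ge h^2\int_E\min(1/w,M)$. Letting $M\to\infty$ gives both lower bounds.

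For the upper bound, let $m_j$ and $v_j$ be the mean and variance of $g(U_{(j)})$. The correlation bound gives
$$\mathbb E\big(g(U_{(1)})-g(U_{(j)})\big)^2\ge\tfrac14(v_1+v_j)+(m_1-m_j)^2\ge\tfrac14\int(g-m_1)^2(\psi_1+\psi_j).$$
Averaging over $j$ yields $\mathcal E(g)\ge\frac14\int(g-m_1)^2w$. Since $\int h_p=0$, Cauchy–Schwarz gives
$$\Big(\int gh_p\Big)^2\le\int(g-m_1)^2w\cdot\int\frac{h_p^2}w\le4\,\mathcal E(g)\,\big(I(p)+I(1)\big).\qquad\square$$

### A.2 Proof of Claim 3

The two ranks are distinct, so $w\le N$ by (2). Claim 1 then gives $R(1/C)\ge C/(4N)$.

For $p\le1/2$, put $W_p=\int_{p/2}^pw$. Cauchy–Schwarz gives $\int_{p/2}^p1/w\ge p^2/(4W_p)$, and so
$$R(p)\ge\frac1{16W_p}.\tag{3}$$
Take $p=2^{-k}$ for $1\le k\le\lfloor\log_2C\rfloor$. The corresponding $W_p$ sum to at most $\int w=2$, so one of them is at most $2/\lfloor\log_2C\rfloor$. This proves the logarithmic bound.

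Now suppose the rule uses at most $m$ ranks. Some open subinterval of $[1/2,1]$ of length $3\zeta$ contains no point $k/N$ with $k$ a used rank. Let $E=[u_1,u_2]$ be its middle third, and suppose $U_{(k)}\in E$ for a used rank $k$.

- If $k/N\ge u_2+\zeta$, at least $N(u_2+\zeta)$ samples lie in $[0,u_2]$.
- If $k/N\le u_1-\zeta$, at most $N(u_1-\zeta)$ samples lie in $[0,u_1)$.

In either case, Hoeffding's inequality bounds the probability by $e^{-2N\zeta^2}$. Thus $\mathcal E(\mathbf 1_E)\le2e^{-2N\zeta^2}$, while $\int\mathbf 1_Eh_{1/2}=-\zeta$. Substituting in (1) finishes the proof. $\square$

### A.3 Proof of Claim 2

**Independent.** Here $\mathcal E(g)=2\operatorname{Var}(g)$, so $R(p)=\frac12\int h_p^2=(1-p)/(2p)$.

The other three rules keep rank 1. They have $w\ge\psi_1\ge N/e$ on $[0,1/N]$, and hence
$$I(p)\le\frac e{Np}\qquad\text{for }p\le1/N.\tag{4}$$
Together with Claim 3, this accounts for the term $C/N$. It remains to treat $p\ge1/N$.

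**Best-versus-worst.** Here $w=N(u^{N-1}+(1-u)^{N-1})$, so
$$I(1)\le2\int_0^{1/2}\frac{du}{N(1-u)^{N-1}}=O(2^N/N^2).$$
For $p\ge1/4$, we have $I(p)\le16I(1)$. For $1/N\le p\le1/4$, we have $I(p)\le(4/3)^{N-1}=O(2^N/N^2)$. Conversely, $w\le4eN2^{-N}$ on $[\frac12,\frac12+\frac1{2N}]$, so $R(1/2)\ge2^N/(8eN^2)$.

**Best-versus-random.** By (2), $\max(1,\psi_1)\le w\le\psi_1+2$. Put $p_0=(\ln N)/(4N)$. For $p\ge p_0$, we have $I(p)\le1/p_0$. For $1/N\le p\le p_0$, the bound $\psi_1(u)\ge Ne^{-2Nu}$ on $[0,p_0]$ gives $I(p)\le\sqrt N=O(N/\ln N)$.

Conversely, for large $N$ take $p=4(\ln N)/N\in[1/C,1/2]$. Then $\psi_1\le1$ on $[p/2,p]$, and (3) gives $R(p)\ge1/(24p)$. For bounded $N$, use $\Gamma_C\ge1/2$.

**Harmonic.** The coefficient of each $\psi_j$ in $w$ is at least $\max\{1/(2N),1/(2Hj)\}$. By (2), $w\ge1/2$ everywhere, and $w(u)\ge1/(4Hu)$ for $u\ge1/N$. With (4) and Claim 1, this gives
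$$R(p)\le8+\frac{11}{Np}+8H\,\mathbf 1[p>1/N].\tag{5}$$
Since $H\le1+\ln N$, the upper bound follows. Claim 3 gives the lower bound.

The last column of the table follows by minimizing over $N$. The optimal orders are attained at $N\approx\log_2C$, $N\asymp\sqrt{C\ln C}$ and $N\asymp C/\ln C$, respectively. $\square$

## Appendix B: Proof of Theorem 1(a)

Fix a prompt and suppress it. For a real reward level $s$, define the mass above it and the shortfall below it:
$$p_t(s)=\pi_t(r\ge s),\qquad a_t(s)=\mathbb E_{\pi_t}(s-r)_+\ \ge\ s-\mathbb E_{\pi_t}r .$$

**Lemma 1.** *If $p_t(s)>0$ and $R(p_t(s))<\infty$, then*
$$\ln\frac{p_{t+1}(s)}{p_t(s)}\ge\eta\Big(a_t(s)-\sqrt{R(p_t(s))\,\ell_t}-\frac{\eta A^2}2\Big).$$

*Proof.* Let $S=\{r\ge s\}$, and take expectations under $\pi_t$. By Jensen's inequality, the left side equals $\ln\mathbb E[e^{\eta f_t}|S]\ge\eta\,\mathbb E[f_t|S]$. By Hoeffding's lemma, $0=\ln\mathbb Ee^{\eta f_t}\le\eta\,\mathbb Ef_t+\eta^2A^2/2$. Therefore
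$$\mathbb E[f_t|S]\ge\big(\mathbb E[r|S]-\mathbb Er\big)+\big(\mathbb E[e_t|S]-\mathbb Ee_t\big)-\eta A^2/2 .$$
The first bracket is at least $\mathbb E\max(r,s)-\mathbb Er=a_t(s)$. The set $S$ occupies the positions $[0,p_t(s)]$, so the second bracket equals $\int(e_t\circ y_t)\,h_{p_t(s)}$. Definition (1) bounds its absolute value. $\square$

**Upper bound.** Assume $\Gamma_C<\infty$. Let $D=\min_{t<T}(q_C-J(\pi_t))$ and $D_0=\Gamma_C\sqrt\epsilon+\eta A^2/2$, and suppose $D>D_0$. We have $p_0(q_C)\ge1/C$. By Lemma 1 and induction, $p_t(q_C)$ stays at least $1/C$, and its logarithm increases by at least $\eta(D-D_0)$ per step. Since $p_T(q_C)\le1$, we get $\eta T(D-D_0)\le\ln C$. Letting $\eta\to0$ and $\eta T\to\infty$ gives $\mathsf{Floor}_1(\epsilon)\le\Gamma_C\sqrt\epsilon$.

**Lower bound.** Fix $p\in[1/C,1)$ and a step function $g$ with $\mathcal E(g)=1$ and $\gamma:=\int gh_p>0$. The supremum of such $\gamma$ is $\Gamma_C$. Given $\eta\le1$, set
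$$\Delta=\frac1\eta\ln\frac{\frac1{1-p}\int_p^1e^{-\eta\sqrt\epsilon g}}{\frac1p\int_0^pe^{-\eta\sqrt\epsilon g}} .$$
The average of $g$ on $[0,p]$ exceeds its average on $[p,1]$ by $\gamma/(1-p)$. Jensen's inequality and Hoeffding's lemma thus give
$$\Big|\Delta-\frac{\gamma\sqrt\epsilon}{1-p}\Big|\le\frac{\epsilon\|g\|_\infty^2}2 .$$

First take responses $z\in[0,1]$, with smaller $z$ ranked higher. Let $r(z)=\Delta\mathbf 1[z\le p]$, and let $\pi_0$ be uniform. With $\Phi_t$ the distribution function of $\pi_t$, define
$$\pi_{t+1}(z)\propto\pi_t(z)\exp\Big(\eta\big(r(z)-\sqrt\epsilon\,g(\Phi_t(z))\big)\Big).$$
By the choice of $\Delta$, if $\Phi_t(p)=p$ then $\Phi_{t+1}(p)=p$. Every iterate therefore has suboptimality
$$(1-p)\Delta\ge\gamma\sqrt\epsilon-\epsilon\|g\|_\infty^2/2 .$$

In the position $u=\Phi_t(z)$, the error is $-\sqrt\epsilon\,g(u)$ plus a constant, so $\ell_t=\epsilon$. For all small $\epsilon$, uniformly in $\eta$ and $t$, we have $0<\Delta\le1$ and $|f_t|\le\Delta+2\sqrt\epsilon\|g\|_\infty\le1$.

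Finally, for any $T$, the functions $r,\pi_0,\dots,\pi_T$ are constant on the cells of a finite partition into intervals. Taking these cells as the responses gives a finite $C$-covered instance with the same losses and values. Hence $\liminf_{\epsilon\to0}\mathsf{Floor}_1(\epsilon)/\sqrt\epsilon\ge\gamma$. $\square$

## Appendix C: Proofs of Theorems 1(b) and 2

Put $\tau=\eta T$ and $\sigma=2\sqrt\epsilon$. Both upper bounds follow from one lemma.

**Lemma 2.** *Suppose Assumption 1 holds and $\eta\le\sqrt\epsilon/(4A^2)$. Let $c\ge2$ with $\Gamma_{2c}<\infty$, and choose $\alpha,\beta$ with $\alpha\ge1/(2c)$ and $2\alpha\le\beta\le1/2$. Suppose $K_0,K_1\ge0$ and $R_*$ satisfy*
$$R(p)\le K_0+K_1/p\ \text{ on }[1/(2c),\beta],\qquad R(p)\le R_*\ \text{ on }[\alpha,\beta].$$
*Then, with $G^2=K_0\Lambda(c)+5K_1c$,*
$$\mathbb E_xq_c(x)-J(\bar\pi)\le(4G+\Gamma_{2c})\sigma+\frac{\ln c}\tau+\frac{2R_*\sigma^2\tau}{\ln(\beta/\alpha)} .$$

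*Proof.* Put $n_t(x)=\sqrt{\ell_t(x)}+\eta A^2$, so that $\mathbb E_xn_t^2\le\sigma^2$. Note that $\eta A\le1/4$. Fix a prompt and write $q=q_c(x)$. By Lemma 1, whenever $\bar R\ge\max\{R(p_t(s)),1/4\}$,
$$\ln\frac{p_{t+1}(s)}{p_t(s)}\ge\eta\big(a_t(s)-\sqrt{\bar R}\,n_t\big).\tag{6}$$
Each value of $\bar R$ used below is at least $1/4$, by the observation after (1).

*Step 1: reduction to lost levels.* Call a level $s\le q$ *lost* if $p_t(s)<1/(2c)$ for some $t\le T$. Since $p_t$ is nonincreasing in $s$, the lost levels form an interval ending at $q$, possibly empty. Let $M$ be its length.

For $s<q-M$, sum (6) over $t<T$ with $\bar R=\Gamma_{2c}^2$. The left side is at most $\ln c$. Letting $s\uparrow q-M$ gives
$$q-\frac1T\sum_{t<T}\mathbb E_{\pi_t}r\le M+\frac{\ln c}\tau+\frac{\Gamma_{2c}}T\sum_{t<T}n_t.\tag{7}$$

*Step 2: one iteration can push down only a short range of levels.* For $\xi\ge0$, define
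$$\chi_t(s;\xi)=\mathbf 1[p_t(s)\le1/2]\,(\xi-a_t(s))_+ .$$
The set $\{s:p_t(s)\le1/2\}$ is a half-line. On it, $a_t$ is nonnegative and has slope $1-p_t(s)\ge1/2$. Therefore
$$\int_{\mathbb R}\chi_t(s;\xi)\,ds\le\int_0^\infty(\xi-v/2)_+\,dv=\xi^2.\tag{8}$$

*Step 3: levels that fall from above $\beta$.* Say that $s$ *falls* if $p_{t_0}(s)>\beta$ and $p_k(s)<\alpha$ for some $t_0<k\le T$. Choose such times with $k-t_0$ minimal. Then $p_t(s)\in[\alpha,\beta]$ for $t_0<t<k$. Also $p_{t_0+1}(s)\ge e^{-\eta A}\beta$. Summing (6) over $t_0<t<k$ gives
$$\eta\sum_{t<T}\chi_t\big(s;\sqrt{R_*}\,n_t\big)\ge\ln(\beta/\alpha)-\tfrac14\ge\tfrac12\ln(\beta/\alpha).$$
Integrate over the falling levels, apply (8), and average over prompts. The expected measure of the falling levels is at most $2R_*\sigma^2\tau/\ln(\beta/\alpha)$.

*Step 4: the other lost levels.* Fix $\lambda>0$, and set
$$b_t=\frac{e^{\lambda\eta t}}{2c},\qquad R_t=K_0+\frac{K_1}{b_t} .$$
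Let $s\le q-4\lambda$ be a lost level that does not fall, and let $k$ be the first time with $p_k(s)<1/(2c)$. Since $1/(2c)\le\alpha$, we have $p_t(s)\le\beta$ for all $t<k$.

Consider $s'=s+4\lambda\le q$. We have $p_0(s')\ge2b_0$ and $p_k(s')<b_k$. Let $k'\in[1,k]$ be the first time with $p_{k'}(s')<b_{k'}$. For every $t<k'$,
$$b_t\le p_t(s')\le p_t(s)\le\beta\le\tfrac12 .$$
It follows that $R(p_t(s'))\le R_t$, that $\lambda\eta t\le\ln c$, and that $a_t(s')\ge a_t(s)+2\lambda$.

Sum (6) at level $s'$ over $t<k'$. The left side is less than $\lambda\eta k'-\ln2$, so
$$\eta\sum_{t<k'}\chi_t\big(s;\sqrt{R_t}\,n_t\big)\ge\ln2+\lambda\eta k' .$$
Since $t+1\le k'$ in this sum, we obtain an inequality that does not involve $k'$:
$$\sum_{t<T:\ \lambda\eta t\le\ln c}\frac{\eta\,\chi_t(s;\sqrt{R_t}\,n_t)}{\ln2+\lambda\eta(t+1)}\ge1 .$$
By (8), the expected measure of such levels $s$ is at most
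$$\frac{\sigma^2}\lambda\sum_{t:\ \lambda\eta t\le\ln c}\frac{\lambda\eta R_t}{\ln2+\lambda\eta(t+1)}\le\frac{\sigma^2}\lambda\Big(K_0+2K_1c+\int_0^{\ln c}\frac{K_0+2K_1ce^{-z}}{\ln2+z}\,dz\Big)\le\frac{G^2\sigma^2}\lambda .$$
Here the term $t=0$ is at most $R_0$, and each later term is at most the integral over $[\lambda\eta(t-1),\lambda\eta t]$.

*Step 5: conclusion.* Every lost level lies within $4\lambda$ of $q$ or is counted in Step 3 or Step 4. Thus
$$\mathbb E_xM\le4\lambda+\frac{G^2\sigma^2}\lambda+\frac{2R_*\sigma^2\tau}{\ln(\beta/\alpha)} .$$
Choose $\lambda=G\sigma/2$ and take expectations in (7). $\square$

**Proof of Theorem 1(b).** Apply Lemma 2 with $c=C$, $\alpha=1/(2C)$, $\beta=1/2$, $K_0=R_*=\Gamma_{2C}^2$ and $K_1=0$. Since $\tau=\ln C/(\Gamma_{2C}\sigma)$, the bound is
$$\big(4\sqrt{\Lambda(C)}+4\big)\Gamma_{2C}\sigma\le16\,\Gamma_{2C}\sqrt{\Lambda(C)\epsilon}.\qquad\square$$

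**Proof of Theorem 2.** Let $c\ge C\ge N$. By (5), $R(p)\le19/(Np)$ for $p\le1/N$, and $\Gamma_{2c}^2\le16H+22c/N$. Apply Lemma 2 with
$$\alpha=\frac1{2N},\qquad\beta=\frac1N,\qquad K_0=0,\qquad K_1=\frac{19}N,\qquad R_*=38 .$$
Since $H=O(\ln C)$ and $\tau=\sqrt{(\ln C)/\epsilon}$, every $c\ge C$ satisfies
$$\mathbb E_xq_c(x)-J(\bar\pi)\le O(\sqrt\epsilon)\Big(\sqrt{c/N}+\sqrt{\ln C}+\frac{\ln c}{\sqrt{\ln C}}\Big).\tag{9}$$

Among distributions bounded by $C\pi_0(\cdot|x)$, the expected reward is largest when all mass lies on the positions $[0,1/C]$. Hence
$$\mathbb E_{y\sim\pi^*(\cdot|x)}r(x,y)\le C\int_0^{1/C}r(x,y_0(u))\,du=\int_0^1q_{C/v}(x)\,dv .$$
Integrate (9) with $c=C/v$, using $\int_0^1v^{-1/2}dv=2$ and $\int_0^1\ln(1/v)\,dv=1$. This proves the upper bound.

The lower bound follows from $\mathsf{Floor}\ge\mathsf{Floor}_1$, Theorem 1(a) and Claim 3. $\square$

## Appendix D: Proof of Theorem 3

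**The instance.** Put $d=16N+2$ and $\kappa=\delta/11$. Let $\mathbf u_1,\dots,\mathbf u_d$ be the standard basis of $\mathbb R^d$, and start from $\theta_0=0$.

The main prompt $x_0$ has probability $1/2$. Its responses, in rank order, are
$$y^\star,\ y_1^+,\ \dots,\ y_d^+,\ y_d^-,\ \dots,\ y_1^- .$$
The response $y^\star$ has reward 1, feature $0$ and initial mass $1/2$. We call the other responses *bad*, and call $\{y_j^+,y_j^-\}$ *ring $j$*. Both responses in ring $j$ have reward 0, feature $\mathbf u_j$ and the same initial mass. They therefore have the same mass at all times.

Let $S_j(t)$ be the fraction of the bad mass that lies in rings $j,\dots,d$ at time $t$. Choose the initial masses so that $S_j(0)=2^{-(j-1)}$.

There are also prompts $x_1,\dots,x_d$, each of probability $1/(2d)$. Prompt $x_j$ has two responses of equal initial mass. One has feature $0$ and reward $0$. The other has feature $\kappa\mathbf u_j$ and reward $10\kappa$.

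**Part (a).** The coefficient vector $(-1,\dots,-1)$ represents the reward at $x_0$ exactly, up to a constant. At the other prompts, its error is at most $11\kappa=\delta$.

**Part (b).** Write the update as $\theta_{t+1,j}-\theta_{t,j}=\eta(z_j-1)$. Regard $y^\star$ as ring 0, with $z_0=0$. Twice the population loss equals
$$\sum_{0\le i<j\le d}c_{ij}(z_i-z_j)^2+\sum_{j=1}^dk_j(z_j-11)^2.\tag{10}$$
Here $c_{ij}=c_{ji}$ is the probability that the pair at $x_0$ has one member in each of rings $i$ and $j$. The coefficient $k_j$ is $\kappa^2/d$ times the probability that the pair at $x_j$ consists of two different responses.

Under every rule $k_j>0$, so (10) has a unique minimizer. Clipping all coordinates to $[0,11]$ increases no term, so the minimizer lies in $[0,11]^d$. Thus the values of $f_t(x,\cdot)$ lie in an interval of length at most 11. Normalization gives $\min_yf_t\le0\le\max_yf_t$, and so $|f_t|\le11$. Comparison with $z=0$ bounds the loss by $\delta^2$.

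**Part (c).** Write $P_t=\pi_t(y^\star|x_0)$. We prove $P_t\le1/(1+e^{\eta t})$ by induction on $t$. It holds at $t=0$; suppose it holds at all times up to $t$.

Step $t$ multiplies the odds $(1-P_t)/P_t$ by the average of $e^{\eta(z_j-1)}$ over the bad mass. By Jensen's inequality, it suffices to show that the average of $z_j$ over the bad mass is at least 2.

We first bound $k_j$. The log-odds at $x_j$ have absolute value at most $10\kappa\eta t\le\delta\eta t$. The best and worst samples differ whenever the first two samples differ. Hence
$$k_j\ge\frac{\kappa^2}{2d}\,e^{-\delta\eta t}.\tag{11}$$

*Case 1: $\eta t\le N$.* Call ring $j$ *hidden* if $S_j(t')\le1/2$ for all $t'\le t$. Ring 1 is not hidden. Ring $d$ is hidden, because $e^{11}<2^{16}$ gives
$$S_d(t')\le2^{-(d-1)}e^{11N}\le1/2 .$$
So the hidden rings are $j_*,\dots,d$ for some $j_*\ge2$.

At each time $t'\le t$, the hidden rings occupy a central interval of the bad positions and carry at most half of the bad mass. Since $P_{t'}\le1/2$, this interval lies in $[1/4,7/8]$. The best or worst sample lands there with probability at most $(3/4)^N+(7/8)^N\le2(7/8)^N$. For a hidden ring $j$, stationarity of (10) at time $t'$ therefore gives
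$$k_j(11-z_j)=\sum_{i\ne j}c_{ij}(z_j-z_i)\le22\,(7/8)^N .$$
By (11), $z_j\ge11-\gamma$ at all these times, where $\gamma=44d\,(7/8)^Ne^{\delta N}/\kappa^2$. Since $\ln(8/7)>1/10$, we have $N\gamma\to0$ as $N\to\infty$.

All rings have $z_j\le11$. Consequently, each step before time $t$ multiplies both $S_{j_*}$ and $S_{j_*}/S_{j_*-1}$ by at least $e^{-\eta\gamma}$. The ratio starts at $1/2$. Ring $j_*-1$ is not hidden, so $S_{j_*-1}(t_0)>1/2$ for some $t_0\le t$. Thus, for large $N$,
$$S_{j_*}(t)\ge e^{-\eta\gamma(t-t_0)}\cdot\tfrac12e^{-\eta\gamma t_0}\cdot\tfrac12\ge\tfrac14e^{-N\gamma}\ge\tfrac15 .$$
The average of $z_j$ over the bad mass is then at least $(11-\gamma)/5\ge2$.

*Case 2: $\eta t>N$.* At $z_1=\dots=z_d=11$, only pairs containing $y^\star$ contribute to (10). The minimum of (10) is therefore at most $121NP_t\le121Ne^{-\eta t}$. By (11), for large $N$, the minimizer satisfies
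$$(11-z_j)^2\le\frac{242\,dN}{\kappa^2}\,e^{-(1-\delta)\eta t}\le\frac{242\,dN}{\kappa^2}\,e^{-(1-\delta)N}\le1$$
for every $j\ge1$. Hence every such $z_j$ is at least 10.

In both cases the required size of $N$ is independent of $\eta$ and $t$. This completes the induction. $\square$
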